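\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Sel}{\mathsf{Select}}

\title{Beating the Exponential Mechanism\\ for Metric-Private Word Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric differential privacy protects text by replacing each word with a random nearby point of an embedding space. The truncated Gumbel mechanism of Xu et al.\ is guaranteed to be private only when the privacy parameter $\epsilon$ exceeds a large threshold. The later truncated exponential mechanism works for every $\epsilon$ and has error $(2+o(1))\ln n/\epsilon$ on an $n$-word vocabulary, where the factor $2$ pays for normalization. We show that this payment can be avoided for Euclidean embeddings of any dimension. For every $\epsilon>0$, we give a density-aware mechanism with pure metric privacy whose error is $(\kappa+o(1))\ln n/\epsilon$. Here $\kappa=1$ if a vector is released, $\kappa=4/3$ if a word is released, and $\kappa=\sqrt2$ if the word must come from a prescribed list. The constants $1$ and $\sqrt2$ are optimal among all mechanisms. For general metrics, we prove that no word substitution mechanism can improve the constant $2$.
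\end{abstract}

\section{Introduction}

Models for natural language are trained on text that can identify its writers. One way to protect such text is to randomize it word by word. Metric differential privacy, or $d_\chi$-privacy \citep{chatzi2013}, asks that two words at distance $\delta$ in an embedding space produce each output with probabilities within a factor $e^{\epsilon\delta}$ of each other. Subject to this constraint, the output should stay as close to the input as possible.

The multivariate Laplace mechanism \citep{feyisetan2020} adds noise whose length grows linearly with the dimension. \citet{xu2020} instead choose among about $\ln n$ neighbors of the input using truncated Gumbel noise, where $n$ is the size of the vocabulary. Their main theorem states that this is $\epsilon d_\chi$-private for the Euclidean metric. It requires $\epsilon>2(1+\ln n)/\Delta_0$, where $\Delta_0$ is the smallest distance between two words. This threshold exceeds $90$ on both of their datasets, and the theorem gives no bound on the distance to the output. The truncated exponential mechanism (TEM) of \citet{carvalho2021} removes both drawbacks. It is private for all $\epsilon$, and with probability $1-\beta$ its error is at most
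\[
\frac2\epsilon\,\ln\frac{(1-\beta)(n-1)}{\beta}.
\]
To our knowledge, $2$ is the best published leading constant for arbitrary Euclidean vocabularies.

TEM spends half of its budget on a normalizing constant that depends on the input. The resulting loss is real. On a regular simplex of side $2(\ln n-\ln\ln n)/\epsilon$, TEM gives every word at least $(\ln n)/n$ times the weight of the input, so it changes the input with probability $1-o(1)$.

In this paper, we ask whether any mechanism can do better on all vocabularies. The answer depends on the geometry and on the permitted outputs (Table~\ref{tab:results}). We make three contributions:
\begin{itemize}
\item We introduce the \emph{Gaussian envelope mechanism}. It satisfies pure $\epsilon d_\chi$-privacy for every $\epsilon>0$ and every Euclidean vocabulary, and normalization consumes a vanishing share of its budget.
\item We lower the leading constant of the error from $2$ to $4/3$ in the setting of Xu et al. We determine the optimal constant exactly for releasing a vector and for releasing a word from a prescribed list.
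\item We prove that $2$ is optimal for word substitution in general metric spaces, so any improvement has to use the geometry of the embedding.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{llccc}
\toprule
Metric & Output & Exponential mech. & This paper & Lower bound\\
\midrule
Euclidean & any vector & $2$ & $1$ & $1$\\
Euclidean & any word & $2$ & $4/3$ & $1$\\
Euclidean & word from a list & $2$ & $\sqrt2$ & $\sqrt2$\\
General & any word & $2$ & -- & $2$\\
\bottomrule
\end{tabular}
\caption{Worst-case error over $n$-word vocabularies, in units of $\ln n/\epsilon$, as $n\to\infty$. The lower bounds hold for all private mechanisms.}
\label{tab:results}
\end{table}

\section{Related Work}

\paragraph{Private Text Perturbation}
The closest works are \citet{xu2020} and \citet{carvalho2021}. Both use Gumbel noise, following \citet{durfee2019}, and TEM is an instance of the exponential mechanism \citep{mcsherry2007}. When the downstream model reads embeddings, one can release a vector in place of a word, as in \citet{feyisetan2021}. Like the mechanism of Xu et al., ours ends with a Gumbel selection among about $\ln n$ candidates, but it obtains these candidates in a different way.

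\paragraph{Optimal Mechanisms}
On a given finite space, the best mechanism solves a linear program \citep{bordenabe2014}. Later work makes this approach more scalable and supplies lower bounds for individual instances \citep{imola2022,qiu2026}. \citet{boedihardjo2024} express the optimal error on connected spaces through packing numbers, up to constant factors in the error and in $\epsilon$. Their upper bound is the exponential mechanism on a net, which we also use in one branch. These results do not identify the worst-case constant studied here. Our Euclidean lower bounds are standard packing arguments in the style of \citet{hardt2010}.

\paragraph{Lipschitz Extension and Gaussian Noise}
\citet{borgs2018} extend a private algorithm to new inputs by applying the extension formula of \citet{mcshane1934} to its log-densities and then normalizing, which doubles $\epsilon$. We apply the same formula to Gaussian densities, and arrange for the normalizer to be nearly constant. Other routes from Gaussian noise or approximate privacy to pure privacy appear in \citet{lebensold2024} and \citet{lin2025}.

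\paragraph{Connections to Hashing and Estimation}
The idea of removing dense balls until a point set is well spread comes from data-dependent hashing \citep{andoni2015}. Our decoder is a continuous-time progressive mixture rule \citep{catoni2004}. Its analysis uses the classical relation between likelihood ratios and filtering error \citep{duncan1970,weissman2010}. The factor $\sqrt2$ in our rounding step is the one in Jung's theorem.

\section{Technical Preliminaries}

\paragraph{Vocabulary and Error}
We identify the vocabulary with a public set $\W\subset\R^k$ of $n\ge8$ points and write $L=\ln n$. The closed ball of radius $t$ about $z$ is $B(z,t)$. The distance from $z$ to a set $A$ is $d(z,A)$, with $d(z,\emptyset)=\infty$. The set $\V$ of permitted outputs is either $\R^k$ or a nonempty subset of $\W$. A proper subset models words that must be protected but may never be emitted. The error of output $v$ on input $w$ is
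\[
\err(w,v)=\|w-v\|-d(w,\V).
\]
This is simply $\|w-v\|$ whenever $w\in\V$. We set
\[
\kappa=1\ \text{ if }\V=\R^k,\qquad
\kappa=\tfrac43\ \text{ if }\V=\W,\qquad
\kappa=\sqrt2\ \text{ if }\V\subsetneq\W .
\]

\paragraph{Metric Differential Privacy}
A mechanism $M$ is $\epsilon d_\chi$-private, or \emph{$\epsilon$-private} for short, if
\[
\Pr[M(w)\in E]\le e^{\epsilon\|w-w'\|}\Pr[M(w')\in E]
\]
for all $w,w'\in\W$ and all events $E$. The same definition applies to any metric. Post-processing preserves privacy, and privacy parameters add under adaptive composition. Applying $M$ independently to each word of a string is $\epsilon$-private for the sum of the word distances, so we consider only single words.

\paragraph{Gumbel Selection}
Given a list $A=(v_1,\dots,v_m)$, let $\Sel_\alpha(w;A)$ return the $v_i$ that minimizes $\alpha\|w-v_i\|-g_i$, where the $g_i$ are independent standard Gumbel variables. This returns $v_i$ with probability proportional to $e^{-\alpha\|w-v_i\|}$, so it is the exponential mechanism \citep{mcsherry2007}. For each fixed list it is $2\alpha$-private, and for all $s\ge0$,
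\begin{equation}\label{eq:select}
\Pr\Big[\|w-\Sel_\alpha(w;A)\|>d(w,A)+\frac{\ln m+s}{\alpha}\Big]\le e^{-s}.
\end{equation}

\paragraph{Density Threshold}
For $u>0$ and $t\ge0$, define
\[
h_u(t)=\begin{cases}(u+t/2)^2/(2u)&\text{if }t\le 2u,\\ t&\text{if }t\ge2u.\end{cases}
\]
This function satisfies $h_u(t)\ge\max\{t,u/2\}$. It is nondecreasing in both variables, $1$-Lipschitz in $t$, and $\frac12$-Lipschitz in $u$.

\section{Overview of our Approach}

This section is informal. The proofs are in the appendices.

\paragraph{Privacy from Sparsity}
Gaussian noise of variance $u$ per coordinate needs no input-dependent normalization, but its likelihood ratios are unbounded. We repair it by raising each density just enough to meet the privacy constraints. Take $\epsilon=1$. A word at distance $t$ from the input then forces us to add mass at most $e^{-h_u(t)}$. Suppose that every ball of radius $t$ holds at most $e^{h_u(t)}$ words. After a slight increase of $\epsilon$, the total added mass is negligible, and we show that normalizing is then almost free.

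\paragraph{Utility from Density}
A ball with more than $e^{h_u(t)}$ words obstructs this argument, but it makes estimation easier, since at most $N=ne^{-h_u(t)}$ such balls can be removed in turn. A word that lies in one of $N$ known balls of radius $t$ can be recovered from its noisy version with squared error about $t^2+2u\ln N$. The two effects balance through the inequality
\[
t^2+2u\big(L-h_u(t)\big)\le L^2\qquad\text{whenever }h_u(t)\le L.
\]
We therefore lower the variance gradually, and set each group of words aside at the moment it becomes too dense. Every word can then be recovered to within about $L$. Rounding to a permitted word costs a factor $\sqrt2$. When all words are permitted, selecting directly among the ball centers is sometimes better, and this gives $4/3$.

\section{Gaussian Envelope Mechanism}\label{sec:mech}

Fix a failure probability $\beta\in(0,1/2]$ and let
\[
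\ell=\ln(L/\beta),\qquad \eta=\sqrt{\ell/L},\qquad \lambda=1+\eta,\qquad \rho=4\eta L.
\]
If $\eta>1/100$, the mechanism returns $\Sel_{\epsilon/2}(w;\V\cap\W)$. Otherwise, it multiplies the embedding by $\epsilon/(1+16\eta)$, runs Algorithms~\ref{alg:peel} and~\ref{alg:main}, and scales the result back. The rest of this section concerns the second case and uses the scaled distances. In this case,
\begin{equation}\label{eq:params}
L\ge10^4,\qquad e^\ell\ge2L,\qquad \eta\ge3/\sqrt L,\qquad \eta L=\ell/\eta\ge100\,\ell .
\end{equation}

The first algorithm groups the words into classes. It does not see the input word.

\begin{algo}[Density Peeling]\label{alg:peel}
Start with $T=\W$, and let $u_0=\lceil L/4\rceil$.
\begin{enumerate}
\item For $u=\lceil2L\rceil,\lceil2L\rceil-1,\dots,u_0$, let $T_u$ be the current set $T$, and then do the following for $t=0,1,\dots,\lfloor L\rfloor$.
\begin{enumerate}
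\item Set $C=\emptyset$. While some $z\in\W$ has $|T\cap B(z,t)|>e^{h_u(t)}$, add $z$ to $C$ and remove $B(z,t)$ from $T$.
\item If $C\ne\emptyset$, record the class $(u,t,C)$.
\end{enumerate}
\item If $T\ne\emptyset$, record the residual class $(u_0,0,T)$ and remove all remaining words.
\end{enumerate}
\end{algo}

Write the classes as $(u_j,t_j,C_j)$ for $j=1,2,\dots$, and define
\[
S_j=\{x\in T_{u_j}: d(x,C_j)\le t_j+2\rho\},\qquad r_j=\sqrt{t_j^2+2u_j\ln|C_j|}.
\]
The sets $S_j$ are nonempty and may overlap. Each word $w$ defines a distribution on classes that favors those containing $w$ with a wide margin:
\[
\pi_j(w)\ \propto\ \exp\big(\eta\min\{\rho,\ d(w,\W\setminus S_j)\}\big).
\]

Let $r_*=\frac{2\sqrt2}{3}L$ if $\V=\W$, and let $r_*=L$ otherwise. Call class $j$ \emph{direct} if $\V=\W$ and $r_j>r_*$. Call all other classes \emph{Gaussian}. For a Gaussian class, let $p_j(\cdot\mid x)$ be the density of $\mathcal N(x,\sigma_j^2I)$ with $\sigma_j^2=u_j/\lambda$, and define the envelope
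\begin{equation}\label{eq:envelope}
f_j(y\mid w)=\max_{x\in S_j}\ e^{-\lambda\|x-w\|}\,p_j(y\mid x).
\end{equation}
For a direct class, let both $p_j(\cdot\mid w)$ and $f_j(\cdot\mid w)$ be the probability mass function of $\Sel_{1/2}(w;C_j)$.

When $\V\subseteq\W$ we also need to round vectors to words. Let $R=r_*+20\eta L$. For $m\in\R^k$, let $\mu_m$ be a distribution on $\V$ that minimizes
\begin{equation}\label{eq:round}
\max_{x\in\W\cap B(m,R)}\ \E_{v\sim\mu_m}\,\err(x,v).
\end{equation}
This is a linear program. Ties, and the case $\W\cap B(m,R)=\emptyset$, are resolved by a fixed rule.

\begin{algo}[Gaussian Envelope Perturbation]\label{alg:main}
The input is a word $w\in\W$.
\begin{enumerate}
\item Give each direct class $j$ the weight $\pi_j(w)$. Give each pair $(j,x)$, with $j$ Gaussian and $x\in S_j$, the weight $\pi_j(w)e^{-\lambda\|x-w\|}$. Draw one of these items with probability proportional to its weight.
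\item If the item is a direct class $j$, draw $y=\Sel_{1/2}(w;C_j)$. If it is a pair $(j,x)$, draw $y\sim p_j(\cdot\mid x)$, and go back to Step 1 unless $x$ attains the maximum in \eqref{eq:envelope}.
\item If $j$ is direct, let the candidate list be $A=(y)$. Otherwise, let $\gamma=\sigma_j^{-2}$, take an independent standard Brownian bridge $(b_s)_{0\le s\le\gamma}$ in $\R^k$, and set
\[
Y_s=sy+b_s,\qquad
m_s=\frac{\sum_{c\in C_j}c\,\exp(\langle c,Y_s\rangle-s\|c\|^2/2)}{\sum_{c\in C_j}\exp(\langle c,Y_s\rangle-s\|c\|^2/2)}.
\]
Draw $\lceil L\rceil$ independent uniform times $s\in[0,\gamma]$. Each contributes one candidate to $A$: the vector $m_s$ if $\V=\R^k$, and an independent sample from $\mu_{m_s}$ otherwise.
\item Append the backup candidate $\Sel_\eta(w;\V\cap\W)$ to $A$.
\item Return $\Sel_\eta(w;A)$.
\end{enumerate}
\end{algo}

The bridge is needed at only $\lceil L\rceil$ times, and Steps 1 and 2 are repeated at most $2n$ times in expectation (Appendix~\ref{app:privacy}). With exact real arithmetic and sampling, the mechanism thus takes an expected $\mathrm{poly}(n,k)$ operations and solves at most $\lceil L\rceil$ linear programs with $O(n)$ variables and constraints. Only the output is released; the number of repetitions is not.

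\section{Theoretical Results}

We assess the mechanism through three questions:
\begin{itemize}
\item[\textbf{Q1}] What privacy and utility does it guarantee?
\item[\textbf{Q2}] Can another mechanism do better on Euclidean vocabularies?
\item[\textbf{Q3}] Is a similar improvement possible for every metric?
\end{itemize}

\subsection{Privacy and Utility (Q1)}

\begin{theorem}\label{thm:main}
Let $\W\subset\R^k$ have $n\ge8$ words, and let $\V$ be $\R^k$ or a nonempty subset of $\W$. For every $\epsilon>0$ and $\beta\in(0,1/2]$, the mechanism $M:\W\to\V$ of Section~\ref{sec:mech} is $\epsilon d_\chi$-private for the Euclidean metric. For every $w\in\W$, with probability at least $1-\beta$,
\[
\err(w,M(w))\le\frac{\kappa L+100\sqrt{L\ell}+2\ell}{\epsilon},\qquad\text{where } L=\ln n,\quad \ell=\ln\frac L\beta .
\]
With the choice $\beta=1/L$, it also satisfies $\E\,\err(w,M(w))\le\big(\kappa L+O(\sqrt{L\ln L})\big)/\epsilon$.
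\end{theorem}

All implied constants in this paper are absolute. The bound is $(\kappa+o(1))\ln n/\epsilon$ whenever $\beta=n^{-o(1)}$. It does not involve the dimension, the diameter, or the minimum distance of the embedding. We prove privacy in Appendix~\ref{app:privacy} and utility in Appendix~\ref{app:utility}.

\subsection{Optimality in Euclidean Space (Q2)}

\begin{theorem}\label{thm:euclid}
For all sufficiently large $n$ and all $\epsilon>0$, there is an $n$-word vocabulary $\W\subset\R^{n-1}$, containing the origin, with the following properties.
\begin{enumerate}
\item[(i)] Every $\epsilon$-private $M:\W\to\R^{n-1}$ has, on some input, error at least $(L-3\ln L-1)/\epsilon$ with probability at least $1-1/L$.
\item[(ii)] Every $\epsilon$-private $M:\W\to\W\setminus\{0\}$ has, on some input, error at least $\sqrt2\,(L-3\ln L)/\epsilon$ with probability at least $1-1/L$.
\end{enumerate}
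\end{theorem}

Together, Theorems~\ref{thm:main} and~\ref{thm:euclid} show that the optimal worst-case error is $(1+o(1))\ln n/\epsilon$ for vectors and $(\sqrt2+o(1))\ln n/\epsilon$ for prescribed lists. This holds in expectation and at every fixed confidence level.

\subsection{General Metrics (Q3)}

\begin{theorem}\label{thm:general}
For all sufficiently large $n$ and all $\epsilon>0$, there is an $n$-point metric space $(\W,d)$ on which every $\epsilon$-private $M:\W\to\W$ has an input $w$ with
\[
\Pr\Big[d(w,M(w))\ge\frac{2L-O(\sqrt{L\ln L})}{\epsilon}\Big]\ge1-\frac1L .
\]
\end{theorem}

Hence TEM has the best leading constant over all metrics, and Euclidean vocabularies are strictly easier. Both lower bounds are proved in Appendix~\ref{app:lower}.

\section{Discussion and Conclusion}

The factor $2$ of the exponential mechanism is necessary for word substitution in general metric spaces. In Euclidean space it can be reduced for words and removed for vectors, by matching the variance of Gaussian noise to the density of the vocabulary.

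The improvement is asymptotic. We have not optimized the lower-order term, and at the sizes of real vocabularies the bound of Theorem~\ref{thm:main} is weaker than that of TEM. We make no empirical claim. Three questions remain open: 1) the optimal constant for $\V=\W$, which we have only placed in $[1,4/3]$; 2) the true size of the lower-order term; 3) whether the same constants are attainable when privacy is required between all points of $\R^k$, and not only between words.

\appendix

\section{Privacy Proof for the Gaussian Envelope Mechanism}\label{app:privacy}

All lemmas in Appendices~\ref{app:privacy} and~\ref{app:utility} assume $\eta\le1/100$ and use the scaled distances. We first show that each class is sparse and that each word lies well inside some class.

\begin{lemma}\label{lem:peel}
For every $w\in\W$:
\begin{enumerate}
\item[(a)] $|S_j\cap B(w,t)|\le\exp(h_{u_j}(t)+3/2)$ for every class $j$ and every real $t\ge0$;
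\item[(b)] $\sum_{j:\,w\notin S_j}\pi_j(w)\le e^{-\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u=u_j$. If $u=\lceil2L\rceil$ or $t>L-1$, the right side is at least $n$. Otherwise, Algorithm~\ref{alg:peel} finished the loop for the pair $(u+1,\lceil t\rceil)$ before it defined $T_u$. Since $S_j\subseteq T_u$,
\[
|S_j\cap B(w,t)|\le\exp\big(h_{u+1}(\lceil t\rceil)\big)\le\exp\big(h_u(t)+3/2\big).
\]

(b) Every word is eventually removed. Consider the first removal that deletes a word $x\in B(w,\rho)$, and let $j$ be the class it belongs to. Just before this removal, $\W\cap B(w,\rho)\subseteq T\subseteq T_{u_j}$. Every word of $B(w,\rho)$ is within $2\rho$ of $x$, and $d(x,C_j)\le t_j$. Hence $\W\cap B(w,\rho)\subseteq S_j$, and class $j$ has unnormalized weight $e^{\eta\rho}=e^{4\ell}$ in $\pi(w)$. A class $i$ with $w\notin S_i$ has weight $1$. There are at most $(2L+1)(L+1)+1\le e^{3\ell}$ classes, and the claim follows.
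\end{proof}

Define two measures on pairs $(j,y)$ by their densities
\[
P_w(j,y)=\pi_j(w)\,p_j(y\mid w),\qquad F_w(j,y)=\pi_j(w)\,f_j(y\mid w).
\]
The first is a probability measure. Let $Z_w$ be the total mass of the second.

The maximizer in \eqref{eq:envelope} is unique for almost every $y$, because two distinct words tie only on a hyperplane. One round of Steps 1 and 2 therefore accepts $(j,y)$ with density $F_w(j,y)$ divided by the total weight in Step 1. This total weight is at most $n$. So the accepted pair has law $F_w/Z_w$, and each round accepts with probability at least $Z_w/n$. The next lemma shows in particular that $Z_w\ge1/2$.

\begin{lemma}\label{lem:rare}
Let $D_w=\{(j,y):F_w(j,y)\ne P_w(j,y)\}$ and $\xi=2e^{-\ell}$. Then $F_w(D_w)\le\xi$ and $P_w(D_w)\le\xi$. Consequently, $|Z_w-1|\le\xi$, and the total variation distance between $F_w/Z_w$ and $P_w$ is at most $3\xi$.
\end{lemma}

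\begin{proof}
Direct classes do not meet $D_w$. Fix a Gaussian class $j$, write $u=u_j$, and let $y\sim p_j(\cdot\mid w)$. For $x\in S_j$ at distance $t>0$ from $w$, put
\[
X_x=e^{-\lambda t}\,\frac{p_j(y\mid x)}{p_j(y\mid w)}.
\]
For any $\theta\ge1$, the Gaussian moment generating function gives
\[
\E\big[X_x\mathbf 1\{X_x>1\}\big]\le\E X_x^\theta
=\exp\Big(-\lambda\Big[\theta t-\frac{\theta(\theta-1)t^2}{2u}\Big]\Big).
\]
At $\theta=\max\{1,\,u/t+1/2\}$, the expression in square brackets equals $h_u(t)$.

Let $E_j=\{y:f_j(y\mid w)>p_j(y\mid w)\}$. On this set, the maximum in \eqref{eq:envelope} is attained by some $x\ne w$ with $X_x>1$. Therefore
\[
\int_{E_j}p_j(y\mid w)\,dy\le\int_{E_j}f_j(y\mid w)\,dy\le\sum_{x\in S_j}e^{-\lambda h_u(\|x-w\|)}.
\]
If $x$ is the $i$-th closest point of $S_j$ to $w$, then $e^{-h_u(\|x-w\|)}\le e^{3/2}/i$ by Lemma~\ref{lem:peel}(a). Also $h_u\ge u/2\ge L/8$. Using \eqref{eq:params}, the sum is thus at most
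\[
e^{-\eta L/8}\,e^{3/2}(1+L)\le e^{-\ell}.
\]

If $w\in S_j$, then $f_j(\cdot\mid w)\ge p_j(\cdot\mid w)$ everywhere, so the two differ only on $E_j$. If $w\notin S_j$, each has total mass at most $1+e^{-\ell}$. Averaging over $j$ with Lemma~\ref{lem:peel}(b) bounds both $F_w(D_w)$ and $P_w(D_w)$ by $2e^{-\ell}$.

Finally, $Z_w-1=F_w(D_w)-P_w(D_w)$, and every event $E$ satisfies
\[
F_w(E)/Z_w\le\frac{P_w(E)+\xi}{1-\xi}\le P_w(E)+3\xi.\qedhere
\]
\end{proof}

Words can be arbitrarily close to each other, so it is not enough that $Z_w$ is near $1$. We also need it to have a small Lipschitz constant.

\begin{lemma}\label{lem:flat}
The mechanism that maps $w$ to a sample from $F_w/Z_w$ is $(1+12\eta)$-private.
\end{lemma}

\begin{proof}
Fix $w,w'\in\W$ at distance $\delta$. The function $\min\{\rho,d(\cdot,\W\setminus S_j)\}$ is $1$-Lipschitz, so $\pi_j(w)\le e^{2\eta\delta}\pi_j(w')$. We also have $f_j(y\mid w)\le e^{\lambda\delta}f_j(y\mid w')$. This follows from the triangle inequality for Gaussian classes, and from the privacy of $\Sel_{1/2}$ for direct classes. Thus
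\begin{equation}\label{eq:Flip}
F_w\le e^{(1+3\eta)\delta}F_{w'}.
\end{equation}

In total variation, $\pi(w)$ and $\pi(w')$ differ by at most $1-e^{-2\eta\delta}\le2\eta\delta$. For a Gaussian class, $p_j(\cdot\mid w)$ and $p_j(\cdot\mid w')$ differ by at most $\delta/(2\sigma_j)$. This is at most $\eta\delta$, by \eqref{eq:params} and $\sigma_j^2\ge L/8$. Hence every event $E$ that involves only Gaussian classes satisfies
\begin{equation}\label{eq:Plip}
|P_w(E)-P_{w'}(E)|\le3\eta\delta .
\end{equation}

Let $D=D_w\cup D_{w'}$, which involves only Gaussian classes. Note that $2\xi\le\eta$ by \eqref{eq:params}. Suppose first that $\delta\le1$. Since $F_w=P_w$ outside $D_w$, Lemma~\ref{lem:rare} and \eqref{eq:Plip} give
\[
F_w(D)\le F_w(D_w)+P_w(D_{w'})\le2\xi+3\eta\le4\eta .
\]
We have $Z_w=1+F_w(D)-P_w(D)$, and likewise for $w'$. By \eqref{eq:Flip} and \eqref{eq:Plip},
\begin{align*}
Z_w-Z_{w'}&=\big[F_w(D)-F_{w'}(D)\big]+\big[P_{w'}(D)-P_w(D)\big]\\
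&\le(1+3\eta)\delta\,F_w(D)+3\eta\delta\ \le\ 8\eta\delta .
\end{align*}
If $\delta>1$, the same bound holds because $Z_w-Z_{w'}\le2\xi\le\eta$. Exchanging $w$ and $w'$ and using $Z_w\ge1-\xi$, we get $Z_{w'}/Z_w\le e^{9\eta\delta}$. Together with \eqref{eq:Flip}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of privacy in Theorem~\ref{thm:main}]
If $\eta>1/100$, the mechanism is $\Sel_{\epsilon/2}$, which is $\epsilon$-private. Otherwise, the pair $(j,y)$ is $(1+12\eta)$-private by Lemma~\ref{lem:flat}. Step 3 uses only this pair, public data and fresh randomness. Step 4 is $2\eta$-private, and so is Step 5 for each fixed list. By composition, Algorithm~\ref{alg:main} is $(1+16\eta)$-private in the scaled metric, which is $\epsilon$-privacy in the original metric.
\end{proof}

\section{Utility Analysis vs.\ Density of the Embedding Space}\label{app:utility}

We begin with the balance between the variance of a class and its number of centers.

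\begin{lemma}\label{lem:balance}
Every class has $r_j\le L$. If $r_j^2>\frac89L^2$, then $t_j+2\ln|C_j|\le\frac43L$. In particular, every Gaussian class has $r_j\le r_*$.
\end{lemma}

\begin{proof}
The residual class has $r_j^2\le2\lceil L/4\rceil L\le\frac89L^2$. For any other class, let $u,t,h,r$ denote $u_j,\,t_j,\,h_{u_j}(t_j),\,r_j$ divided by $L$. By homogeneity, $h=h_u(t)$. Each center removed more than $e^{hL}$ words, so $0\le\ln|C_j|\le(1-h)L$. Hence $t\le h\le1$ and
\begin{equation}\label{eq:r1}
r^2\le t^2+2u(1-h).
\end{equation}
When $t\le2u$, substituting the value of $h$ turns this into
\begin{equation}\label{eq:r2}
r^2\le2u-u^2-ut+\tfrac34t^2 .
\end{equation}
If $t\le u$, then \eqref{eq:r2} gives $r^2\le2u-u^2\le1$. If $t>u$, then $2u\le2h\le1+h$, and \eqref{eq:r1} gives $r^2\le h^2+(1+h)(1-h)=1$. This proves the first claim.

For the second, suppose that $t_j+2\ln|C_j|>\frac43L$. Then $t+2(1-h)>\frac43$, that is, $h<\frac13+\frac t2$. If $t\ge2u$, then $h=t<\frac23$, and \eqref{eq:r1} gives $r^2\le t^2+t(1-t)=t<\frac89$. If $t\le2u$, the bound on $h$ reads $t^2/4<2u/3-u^2$. Using $ut\ge t^2/2$ in \eqref{eq:r2},
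\[
r^2\le2u-u^2+\tfrac14t^2<\tfrac83u-2u^2\le\tfrac89 .\qedhere
\]
\end{proof}

The next lemma shows that Step 3 recovers the input to within about $r_*$.

\begin{lemma}\label{lem:decode}
Let $j$ be a Gaussian class and $w\in S_j$, and run Step 3 with $y\sim p_j(\cdot\mid w)$. With probability at least $1-2e^{-\ell}$ over $y$ and the bridge,
\[
\frac1\gamma\int_0^\gamma\|m_s-w\|^2\,ds\le(r_*+18\eta L)^2 .
\]
\end{lemma}

\begin{proof}
Since $y-w\sim\mathcal N(0,I/\gamma)$, the process $G_s=Y_s-sw=s(y-w)+b_s$ is a standard Brownian motion on $[0,\gamma]$. We work in its natural filtration. Define
\[
\Lambda_s=\frac1{|C_j|}\sum_{c\in C_j}\exp\big(\langle c-w,G_s\rangle-s\|c-w\|^2/2\big).
\]
The summands equal the weights that define $m_s$, up to a factor independent of $c$. It\^o's formula therefore gives $d\Lambda_s=\Lambda_s\langle m_s-w,dG_s\rangle$. As $\Lambda_0=1$,
\[
\ln\Lambda_\gamma=J-\frac Q2,\qquad\text{where}\quad
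J=\int_0^\gamma\langle m_s-w,dG_s\rangle,\quad Q=\int_0^\gamma\|m_s-w\|^2ds .
\]
Let $c$ be a center nearest to $w$, and let $a=\|c-w\|\le t_j+8\eta L$. Keeping only the term of $c$ in $\Lambda_\gamma$ yields
\begin{equation}\label{eq:Q}
\frac Q2\le J+\langle w-c,G_\gamma\rangle+\frac{\gamma a^2}2+\ln|C_j| .
\end{equation}

The process $m_s$ is adapted and bounded. So $\exp(\eta J-\eta^2Q/2)$ has mean $1$, as does $\exp(\eta\langle w-c,G_\gamma\rangle-\eta^2\gamma a^2/2)$. By Markov's inequality and $\ell/\eta=\eta L$, with probability at least $1-2e^{-\ell}$ we have both
\[
J\le\frac{\eta Q}2+\eta L\qquad\text{and}\qquad
\langle w-c,G_\gamma\rangle\le\frac{\eta\gamma a^2}2+\eta L .
\]
Substituting these into \eqref{eq:Q} and using $1/\gamma\le u_j$ gives
\[
\frac Q\gamma\le\frac{1+\eta}{1-\eta}\Big(a^2+2u_j\ln|C_j|+4u_j\eta L\Big).
\]
Since $t_j\le L$, we have $a^2\le t_j^2+17\eta L^2$. Also $u_j\le3L$, and $r_j\le r_*$ by Lemma~\ref{lem:balance}. As $0.94L\le r_*\le L$,
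\[
\frac Q\gamma\le(1+3\eta)(r_*^2+29\eta L^2)\le r_*^2+33\eta L^2\le(r_*+18\eta L)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
Let $\V\subseteq\W$ and $m\in\R^k$. Every $x\in\W\cap B(m,R)$ satisfies $\E_{v\sim\mu_m}\err(x,v)\le\sqrt2R$.
\end{lemma}

\begin{proof}
Let $x,x'$ be independent samples from an arbitrary distribution on $\W\cap B(m,R)$, and let $v$ be a point of $\V$ nearest to $x'$. Then $v$ is independent of $x$, and
\[
\E\,\err(x,v)\le\E\big[\|x-x'\|+d(x',\V)-d(x,\V)\big]=\E\|x-x'\|.
\]
Moreover, $\E\|x-x'\|^2=2\,\E\|x-\E x\|^2\le2\,\E\|x-m\|^2\le2R^2$. So against every distribution of $x$, some distribution of $v$ has expected error at most $\sqrt2R$. By the minimax theorem for finite games, the minimum of \eqref{eq:round} is at most $\sqrt2R$.
\end{proof}

\begin{proof}[Proof of utility in Theorem~\ref{thm:main}]
Suppose that $\eta>1/100$, so that $L<100\sqrt{L\ell}$. By \eqref{eq:select}, the error is at most $(2L+2\ell)/\epsilon$ with probability at least $1-\beta$, and its mean is at most $(2L+2)/\epsilon$. Both claims follow, since $\kappa\ge1$.

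Now let $\eta\le1/100$ and use the scaled distances. We analyze Steps 3--5 with $(j,y)$ drawn from $P_w$. By Lemma~\ref{lem:rare}, this changes the probability of any event by at most $6e^{-\ell}$. By Lemma~\ref{lem:peel}(b), $w\in S_j$ except with probability $e^{-\ell}$. Fix such a class. We claim that, except with probability $3e^{-\ell}$, Step 3 produces a candidate with error at most $\kappa L+31\eta L$.

If $j$ is direct, then $\kappa=4/3$. By \eqref{eq:select} and Lemma~\ref{lem:balance}, except with probability $e^{-\ell}$,
\[
\|y-w\|\le t_j+2\rho+2\ln|C_j|+2\ell\le\tfrac43L+9\eta L .
\]

If $j$ is Gaussian, condition on a value of $y$ and a bridge that satisfy the conclusion of Lemma~\ref{lem:decode}. The candidates are then independent. For a uniform time $s$, the mean of $\|m_s-w\|$ is at most $R-2\eta L$. Since $R\le1.2L$, Markov's inequality gives
\[
\Pr\big[\|m_s-w\|\le R\big]\ge2\eta L/R\ge\eta .
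\]
If $\V=\R^k$, such a time gives a candidate with error at most $R=L+20\eta L$. If $\V\subseteq\W$, then $\sqrt2\,r_*=\kappa L$. Errors are nonnegative, so we can apply Markov's inequality to Lemma~\ref{lem:round}. At such a time, a sample from $\mu_{m_s}$ has error at most
\[
\sqrt2R+2\eta L\le\kappa L+31\eta L
\]
with probability at least $2\eta L/(\sqrt2R+2\eta L)\ge\eta$. In both cases, each candidate succeeds with probability at least $\eta^2$. All $\lceil L\rceil$ candidates fail with probability at most $e^{-\eta^2L}=e^{-\ell}$. This proves the claim.

The final list has at most $L+2\le e^\ell$ entries. By \eqref{eq:select}, Step 5 adds at most $2\ell/\eta=2\eta L$ to the error of the best entry, except with probability $e^{-\ell}$. In total, the error is at most $\kappa L+33\eta L$, except with probability $11e^{-\ell}=11\beta/L\le\beta$. In the original units, this bound is
\[
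\frac{(1+16\eta)(\kappa L+33\eta L)}\epsilon\le\frac{\kappa L+61\sqrt{L\ell}}\epsilon .
\]

For the expectation, take $\beta=1/L$, so that $\ell=2\ln L$. The error is never larger than the error of the backup candidate plus the loss of Step 5 against the best entry. By \eqref{eq:select}, both terms have second moment $O(L^2/\eta^2)$ in the scaled units. The exceptional event has probability at most $11/L^2$. By the Cauchy--Schwarz inequality, it contributes $O(1/\eta)=O(\sqrt L)$ to the mean, which completes the proof.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Let $a=(L-3\ln L)/\epsilon$ and $q=\lceil L\rceil$. Take $\W=\{0,ae_1,\dots,ae_{n-1}\}$, where the $e_i$ are the standard basis vectors.

For (i), let $U_i$ be the open ball of radius $a\sqrt{1-1/q}$ about $ae_i$. The mean squared distance from any point to $q$ distinct words $ae_i$ is at least its value at their centroid, which is $a^2(1-1/q)$. So no point lies in $q$ of the sets $U_i$. For (ii), let $U_i=\{ae_i\}$, and note that the same property holds.

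In either case, some $i$ has $\Pr[M(0)\in U_i]\le q/(n-1)$. By privacy, for large $n$,
\[
\Pr[M(ae_i)\in U_i]\le\frac{q\,e^{\epsilon a}}{n-1}=\frac{qn}{(n-1)L^3}\le\frac1L .
\]
On input $ae_i$, an output outside $U_i$ has error at least $a\sqrt{1-1/q}\ge a-1/\epsilon$ in case (i), and error $\sqrt2a$ in case (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We subdivide a graph that has large degrees but only sparse small subgraphs. Let
\[
D=\big\lceil e^{\sqrt{L\ln L}}\big\rceil,\qquad N=\Big\lfloor\frac n{D+1}\Big\rfloor,\qquad K=\lceil2L\rceil .
\]
Take a random graph on $N$ vertices in which each edge is present independently with probability $D/N$. Since $D/L\to\infty$, Chernoff's bound shows that all degrees lie in $[D/2,2D]$ with probability $1-o(1)$. A fixed set of $i\le N/D$ vertices spans at most $i/2$ edges in expectation. It therefore spans $Ki$ or more edges with probability at most $(e/(2K))^{Ki}\le n^{-2i}$. There are at most $n^i$ such sets. So for large $n$ we can fix a graph with all degrees in $[D/2,2D]$ in which every set of $i$ vertices, $1\le i\le N/D$, spans fewer than $Ki$ edges. Its edge set $E$ satisfies $ND/4\le|E|\le ND$.

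Set
\[
a=\frac{\ln D-3\ln L}\epsilon,\qquad H=\Big\lfloor\frac{\ln N}{\ln(2D)}\Big\rfloor-1,\qquad r=2aH .
\]
Then $\epsilon r=2L-O(\ln D+L\ln L/\ln D)=2L-O(\sqrt{L\ln L})$. The points of $\W$ are the vertices, the edges, and enough isolated points to make $n$ in total. Link each edge to its two endpoints by links of length $a$. Let $d$ be the minimum of $r$ and the resulting shortest-path distance.

For $y\in\W$, let $A_y=\{g\in E:d(g,y)<r\}$. All endpoints of edges in $A_y$ lie within $H$ steps of a single vertex in the original graph. So there are at most $2(2D)^H\le N/D$ of them. Every nonempty subset of these endpoints thus induces a subgraph with a vertex of degree less than $2K$. By deleting such vertices one at a time, we can assign each edge of $A_y$ to one of its endpoints so that no vertex receives more than $2K$ edges. An edge is at distance $a$ from its endpoints, so privacy gives
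\[
\sum_{g\in A_y}\Pr[M(g)=y]\le2Ke^{\epsilon a}\sum_{\text{vertices }v}\Pr[M(v)=y].
\]
Summing over $y$ and dividing by $|E|$, we obtain, for large $n$,
\[
\frac1{|E|}\sum_{g\in E}\Pr[d(g,M(g))<r]\le\frac{2Ke^{\epsilon a}N}{ND/4}=\frac{8K}{L^3}\le\frac1L .
\]
Some edge is therefore an input with the required property.
\end{proof}

\end{document}
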